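# Improved Large-Update Iteration Bounds for Kernel-Function Interior-Point Algorithms with Signed Primal and Dual Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, El Ghami and Roos bounded the number of iterations of the primal-dual interior-point method for linear optimization induced by an eligible kernel function. We keep their search direction, barrier updates and stopping rules, and change only the step sizes. The primal and the dual step size may differ, and one of them may be negative.

Let $\psi$ be a fixed exponentially convex kernel function with nonincreasing second derivative, and let $\rho_n\in(0,1)$ solve $\psi'(\rho_n)=-2\sqrt n$. Assume a centered feasible start, a constant barrier update parameter, and a threshold $1\le\tau=O(\sqrt n)$, or $1\le\tau=O(n)$ if $\psi''\ge1$. Then an explicit step size rule needs
$$O\Big(\sqrt{\frac n{\rho_n}}\,\log\frac4{\rho_n}\,\log\frac n\varepsilon\Big)$$
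iterations. The earlier bound is at least of order $(\sqrt n/\rho_n)\log\frac n\varepsilon$, so the new one is asymptotically smaller for every fixed eligible kernel function. For the classical logarithmic barrier, with one standard Newton system per iteration, the large-update bound drops from $O(n\log\frac n\varepsilon)$ to $O(n^{3/4}\log n\,\log\frac n\varepsilon)$.

**Keywords:** Linear optimization, interior-point method, kernel function, large-update method, plane search, polynomial complexity.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Primal-dual interior-point methods (IPMs) for linear optimization (LO) follow the central path while a barrier parameter $\mu$ is driven to zero. Small-update methods multiply $\mu$ by $1-\Theta(1/\sqrt n)$ at a time and reach accuracy $\varepsilon$ in $O(\sqrt n\log\frac n\varepsilon)$ Newton steps. Large-update methods multiply $\mu$ by a constant, which is closer to computational practice. With the Newton direction, their known bound is only $O(n\log\frac n\varepsilon)$ [6, 11]. See [7, Section 1.1] for a recent account.

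Peng, Roos and Terlaky [10] lowered this bound by replacing the logarithmic barrier with a self-regular one. Bai, El Ghami and Roos [2] then gave a single analysis for all *eligible* kernel functions. For their seven examples, the factor in front of $\log\frac n\varepsilon$ lies between $\sqrt n\log^2n$ and $n$. It becomes $\sqrt n\log n$ when the kernel function is tuned to $n$.

The other improvements known to us also change the search direction. Hung and Ye [5] add higher-order terms. Ai and Zhang [1] split the Newton direction into two parts and reach $O(\sqrt n\log\frac n\varepsilon)$. Touil and Fathi-Hafshejani [12] report a new kernel function that bridges the gap between large and small updates.

Here we improve the bound for a *given* direction. We run the algorithm of [2] with independent primal and dual step sizes of arbitrary sign. For a fixed kernel function, the analysis of [2] loses a factor of order at least $1/\rho_n$ against small-update methods, where $\psi'(\rho_n)=-2\sqrt n$ and $\rho_n\to0$. Under the conditions on the threshold given in the abstract, we reduce this loss to $\rho_n^{-1/2}\log(4/\rho_n)$ (Theorem 5.1 and Corollary 5.2). The logarithmic barrier has $\rho_n=\Theta(n^{-1/2})$, which gives the exponent $3/4$. To our knowledge this is the first bound with an exponent below $1$ for the large-update method that uses only the classical Newton direction. We do not go below the order $\sqrt n\log\frac n\varepsilon$ that other IPMs already attain.

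The idea is as follows. An ordinary step of length $h$ changes the scaled iterate $v$ according to
$$v_+^2=(v+hu)^2-h^2z^2 .$$
Here $u$ is the unit steepest descent direction of the barrier function, and $z$ is a unit vector determined by the constraints. The step must be short when $z$ is concentrated on small coordinates of $v$. Reversing the sign of the dual step exchanges the roles of the two vectors:
$$v_+^2=(v+hz)^2-h^2u^2 .$$
We construct a potential function that is strictly concave in the small coordinates. Whenever $z$ obstructs the ordinary step, it is a direction of negative curvature for this function. The reversed step then makes progress for one of the two signs of $h$.

Distinct primal and dual step sizes were analyzed by Kojima, Megiddo and Mizuno [8]. Plane searches are used in potential reduction methods [13], and directions of negative curvature are a standard tool in nonconvex optimization [9]. What is new here is the potential function and the resulting bound.

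Section 2 describes the algorithm and the kernel functions. Section 3 treats the effect of a barrier update, and Section 4 that of an inner iteration. Section 5 contains the iteration bound, and Section 6 applies it to the examples of [2]. Section 7 lists open questions.

Products, quotients, maxima and univariate functions of vectors are taken coordinatewise. The all-one vector is $e$, the norm $\|\cdot\|$ is Euclidean, and $v_{\min}$ is the smallest entry of $v$. Logarithms are natural.

## 2 Preliminaries

### 2.1 The central path and the search direction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, let $n\ge2$, and consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
The central path consists of the feasible triples $(x,y,s)$ with $xs=\mu e$, $\mu>0$. As in [2], we assume that $(e,y^0,e)$ is feasible for some $y^0$. A standard embedding provides such a problem [11].

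A *kernel function* is a twice continuously differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. For a strictly feasible triple and $\mu>0$ put
$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=-\nabla\Psi(v).$$
The search direction of [2] is the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vg. \tag{1}$$
Its scaled components $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy
$$d_x+d_s=g,\qquad d_x^Td_s=0. \tag{2}$$

### 2.2 A generic algorithm with two step sizes

```
Input: τ > 0,  0 < ε ≤ 1,  0 < θ < 1.
x := e;  y := y⁰;  s := e;  μ := 1;
while nμ ≥ ε do                              (outer iteration)
    μ := (1 − θ)μ;  v := √(xs/μ);
    while Ψ(v) > τ do                        (inner iteration)
        solve (1) and choose real numbers α_P, α_D;
        x := x + α_P Δx;
        (y, s) := (y, s) + α_D (Δy, Δs);
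        v := √(xs/μ)
```

*Figure 1: The algorithm. The method of [2] has $\alpha_P=\alpha_D>0$.*

The equality constraints are preserved for all real $\alpha_P$ and $\alpha_D$. The new iterates satisfy
$$x_+=\frac xv(v+\alpha_Pd_x),\qquad s_+=\frac sv(v+\alpha_Dd_s),\qquad v_+^2=(v+\alpha_Pd_x)(v+\alpha_Dd_s). \tag{3}$$

### 2.3 Conditions on the kernel function

We call a kernel function *admissible* if

- **(A1)** $t\psi''(t)+\psi'(t)\ge0$ for $0<t<1$ (exponential convexity);
- **(A2)** $\psi''$ is nonincreasing.

Every eligible kernel function is admissible. Eligibility requires strict forms of (A1) and (A2), and two further inequalities that we do not need. From now on $\psi$ is admissible.

By (A1), $t|\psi'(t)|$ is nonincreasing on $(0,1]$. In particular, $\psi'(t)\to-\infty$ as $t\downarrow0$. Following [2], let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\psi'$ on $(0,1]$, and let $\varrho:[0,\infty)\to[1,\infty)$ be the inverse of $\psi$ on $[1,\infty)$. Thus $\rho_n=\rho(\sqrt n)$. We also put
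$$M=\psi''(1),\qquad \Gamma=2|\psi'(\tfrac12)|,\qquad \gamma=\min\Big\{1,\frac{\psi'(\varrho(\tau))}{\Gamma}\Big\}. \tag{4}$$

**Lemma 2.1** *The following statements hold.*

1. *The function $a\rho(a)$ is nondecreasing. Hence $\rho(ka)\ge\rho(a)/k$ for $k\ge1$.*
2. *$|\psi'(t)|\ge M(1-t)$ on $(0,1]$, and $|\psi'(t)|\le\Gamma(1-t)$ on $[\frac12,1]$. In particular, $\Gamma\ge M$.*
3. *$\psi'(\varrho(a))^2\le2Ma$ for $a\ge0$, and $\|g\|\ge\psi'(\varrho(\Psi(v)))$.*

**Proof:** At $t=\rho(a)$ we have $2a\rho(a)=t|\psi'(t)|$. Since $\rho$ is decreasing, part 1 follows.

The quotient $|\psi'(t)|/(1-t)$ is the mean of $\psi''$ over $[t,1]$. It is nonincreasing in $t$, equals $\Gamma$ at $t=\frac12$, and tends to $M$ as $t\uparrow1$. This gives part 2.

The last inequality in part 3 is Theorem 4.9 of [2]. We prove it under our weaker hypotheses. The function $F(a)=\psi'(\varrho(a))^2$ has $F(0)=0$ and $F'(a)=2\psi''(\varrho(a))$. So $F$ is concave, hence subadditive, and $F(a)\le2Ma$. For $t\ge1$ we have $\psi'(t)^2=F(\psi(t))$. For $t<1$,
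$$\psi'(t)^2=2\int_t^1|\psi'|\psi''\ge2M\psi(t)\ge F(\psi(t)).$$
Therefore $\|g\|^2\ge\sum_iF(\psi(v_i))\ge F(\Psi(v))$. □

### 2.4 Seven kernel functions

Table 1 lists the examples of [2], where they are shown to be eligible. The first six have $\psi''\ge1$. The last column follows from the equation $\psi'(t)=-2a$ by using $t\le1$.

| $i$ | $\psi_i(t)$ | upper bound on $1/\rho(a)$ |
|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | $1+2a$ |
| 2 | $\frac12(t-\frac1t)^2$ | $(1+2a)^{1/3}$ |
| 3 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $(1+2a)^{1/q}$ |
| 4 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $(1+2qa)^{1/q}$ |
| 5 | $\frac{t^2-1}2+\exp(\frac1t-1)-1$ | $1+\log(1+2a)$ |
| 6 | $\frac{t^2-1}2-\int_1^t\exp(\frac1\xi-1)\,d\xi$ | $1+\log(1+2a)$ |
| 7 | $t-1+\frac{t^{1-q}-1}{q-1}$ | $(1+2a)^{1/q}$ |

*Table 1: The kernel functions of [2], with $q>1$.*

## 3 Growth behavior

An update of $\mu$ replaces $v$ by $\beta v$, where $\beta=1/\sqrt{1-\theta}$. We measure its effect on the coordinates that exceed $1$. Write
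$$w(v)=\max\{v-e,0\},\qquad g^{\rm lo}=\max\{g,0\},\qquad g^{\rm hi}=\max\{-g,0\}=\psi'(e+w(v)).$$
Then $g=g^{\rm lo}-g^{\rm hi}$. The first part is supported where $v_i<1$, and the second where $v_i>1$.

**Definition 3.1** A *gauge* for $\psi$ is a differentiable function $G\ge0$ on the positive orthant such that $G(e)=0$ and, for all positive vectors $v$ and $v+p$:

- **(G1)** $\nabla G(v)\ge0$, and its $i$-th entry is zero if $v_i\le1$;
- **(G2)** $G(v+p)\le G(v)+\nabla G(v)^Tp+\frac12\|p\|^2$;
- **(G3)** $\nabla G(v)^Tg^{\rm hi}\ge\dfrac{\|g^{\rm hi}\|^2}{2\max\{M,\|g^{\rm hi}\|\}}$.

A *radius* for $G$ is a number $R\ge\max\{1,\sqrt{\tau/M}\}$ such that
$$\Psi(v)\le\tau\quad\Longrightarrow\quad G(\beta v)\le R\ \text{ and }\ \|w(\beta v)\|\le R. \tag{5}$$

We give one gauge for kernel functions of quadratic growth, and one that is always available.

**Lemma 3.2** *Let $\psi''\ge1$ and $\tau\ge1$. Then*
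$$G(v)=\sqrt{M^2+2\Psi(e+w(v))}-M$$
*is a gauge with radius $R=\sqrt M\big((\beta-1)\sqrt n+\beta\sqrt{2\tau}\big)$. If also $\psi'(t)\le t$ for $t\ge1$, then $\beta(\sqrt n+\sqrt{2\tau})$ is a radius as well.*

**Proof:** Put $H(v)=\Psi(e+w(v))$ and $T=G+M\ge M$. The gradient of $H$ is $g^{\rm hi}$, and it is $M$-Lipschitz by (A2). Hence $\nabla G=g^{\rm hi}/T$, which gives (G1). By concavity of the square root,
$$T(v+p)\le T(v)+\frac{H(v+p)-H(v)}{T(v)}\le T(v)+\nabla G(v)^Tp+\frac M{2T(v)}\|p\|^2,$$
which gives (G2). For $t\ge1$ we have
$$\psi'(t)^2=2\int_1^t\psi'\psi''\ge2\psi(t). \tag{6}$$
Thus $T^2\le M^2+\|g^{\rm hi}\|^2$, and (G3) follows.

Let $\Psi(v)\le\tau$. Since $\psi(t)\ge\frac12(t-1)^2$, we have $\|v-e\|\le\sqrt{2\tau}$, and so
$$\|w(\beta v)\|\le(\beta-1)\sqrt n+\beta\sqrt{2\tau}.$$
The first radius now follows from $G\le\sqrt{2H}\le\sqrt M\|w\|$ and $M\ge1$. If $\psi'(t)\le t$ for $t\ge1$, then $2\psi(t)\le t^2$ there. In that case both $G(\beta v)$ and $\|w(\beta v)\|$ are at most $\beta\|v\|\le\beta(\sqrt n+\sqrt{2\tau})$. Finally, both radii are at least $\sqrt{2\tau}\ge\max\{1,\sqrt{\tau/M}\}$. □

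For the general case we use the polytope
$$\mathcal C=\Big\{\xi\ge0:\ \sum_{i\in I}\xi_i\le\sqrt{|I|}\ \text{ for all }I\subseteq\{1,\dots,n\}\Big\}.$$

**Lemma 3.3** *For every admissible $\psi$ and every $\tau>0$, the function*
$$G(v)=\max_{\xi\in\mathcal C}\big\{\xi^T(v-e)-\tfrac12\|\xi\|^2\big\}$$
*is a gauge with radius $R=\beta\big(2\sqrt n+\tau/\psi(2)\big)$.*

**Proof:** Clearly $G\ge0$ and $G(e)=0$. As the conjugate of a $1$-strongly convex function, $G$ has a $1$-Lipschitz gradient, which gives (G2). This gradient is the projection of $v-e$ onto $\mathcal C$.

Lowering an entry of $\xi\in\mathcal C$ toward zero keeps it in $\mathcal C$. So the projection vanishes where $v_i\le1$, and it equals the projection of $w(v)$. This gives (G1). Property (G3) is Lemma A.1 with $f(t)=\psi'(1+t)$.

Let $\Psi(v)\le\tau$. By convexity, $\psi(t)\ge\psi(2)(t-1)$ for $t\ge2$. Hence $v\le2e+v'$ for some $v'\ge0$ with $e^Tv'\le\tau/\psi(2)$. Every $\xi\in\mathcal C$ has $\xi\le e$ and $\xi^Te\le\sqrt n$. Therefore both $\xi^Tv$ and $\|v\|$ are at most $R/\beta$, which proves (5). Finally, $\psi(2)\le M/2$ gives $R\ge2+2\tau/M\ge\max\{1,\sqrt{\tau/M}\}$. □

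The projection onto $\mathcal C$ takes $O(n\log n)$ operations, through the proximal map of a sorted $\ell_1$ norm [3].

Given a gauge and a radius, we fix a number $\Lambda>0$ such that
$$\|w(v)\|\le4R\quad\Longrightarrow\quad\|g^{\rm hi}\|\le\Lambda. \tag{7}$$
By (A2), $\Lambda=4MR$ always qualifies. If $\psi'(t)\le t$ for $t\ge1$, so does $\Lambda=\sqrt n+4R$.

## 4 Decrease of a potential function during an inner iteration

### 4.1 The potential function

Put
$$\sigma=\tfrac14\rho(\Lambda)<\tfrac14,\qquad \ell=\log\frac1\sigma>1,$$
and define the continuous function
$$\lambda(t)=\begin{cases}(2-3\sigma)\,\sigma/t,&0<t\le\sigma,\\[2pt] 3(1-t)+\dfrac{\log t}{\ell},&\sigma\le t\le1,\\[4pt] 0,&t\ge1.\end{cases}$$
Let $\phi(t)=\int_t^\infty\lambda$. Our potential function is
$$\Phi(v)=\sum_{i=1}^n\phi(v_i)+\sqrt\sigma\,G(v)+Q(v),\qquad Q(v)=\tfrac12\big(\max\{\|w(v)\|-R,0\}\big)^2. \tag{8}$$
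It serves only to choose the step sizes. The direction and the stopping test are still those of $\Psi$.

**Lemma 4.1** *The function $\phi$ is nonnegative and nonincreasing, and it has the following properties.*

1. *$1-t\le\lambda(t)\le3(1-t)$ on $[\sigma,1]$, and $\sigma/t\le\lambda(t)\le2\sigma/t$ on $(0,\sigma]$.*
2. *$\phi''(t)\le3-\frac1{\ell t}$ for $t>\sigma$, $t\ne1$, and $\phi''(t)\le2\sigma/t^2$ for $t<\sigma$.*
3. *$\phi\le3\psi/M$.*

**Proof:** On $[\sigma,1]$ the function $\lambda$ is concave, with $\lambda(1)=0$ and $\lambda(\sigma)=2-3\sigma\in[1,2]$. This gives part 1, and in particular $\lambda\ge0$. Part 2 follows from $\phi''=-\lambda'$, using $\ell>1$ when $t>1$.

For part 3 it suffices to show that $\lambda\le3|\psi'|/M$ on $(0,1]$. On $[\sigma,1]$ this follows from part 1 and Lemma 2.1(2). It extends to $t<\sigma$, because there $t\lambda(t)$ is constant while $t|\psi'(t)|$ is nonincreasing. □

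The function $Q$ is half the squared distance to the convex set $\{v\in\mathbb R^n:\|w(v)\|\le R\}$. Its gradient is therefore $1$-Lipschitz, and it is a nonnegative multiple of $w(v)$. Consequently $U=\sqrt\sigma\,G+Q$ is nondecreasing in each coordinate, and
$$U(v+p)\le U(v)+\nabla U(v)^Tp+\|p\|^2. \tag{9}$$

### 4.2 Parallel and opposite steps

In an inner iteration we have $g\ne0$. By (2),
$$u=\frac{d_x+d_s}{\|g\|}\qquad\text{and}\qquad z=\frac{d_x-d_s}{\|g\|}$$
are unit vectors. For a real number $h$ we consider two kinds of steps and attach vectors $p$ and $r$ to each.

- The *parallel step* has $\alpha_P=\alpha_D=2h/\|g\|$. We put $(p,r)=(hu,hz)$.
- The *opposite step* has $\alpha_P=-\alpha_D=2h/\|g\|$. We put $(p,r)=(hz,hu)$.

In both cases $\alpha_Pd_x=p+r$ and $\alpha_Dd_s=p-r$. By (3),
$$v_+^2=(v+p)^2-r^2. \tag{10}$$

**Lemma 4.2** *Suppose that $|p_i|\le v_i/4$ and $|r_i|\le v_i/4$ for all $i$. Then $x_+>0$ and $s_+>0$. If $v_{\min}\ge2\sigma$, then*
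$$\Phi(v_+)-\Phi(v)\le\nabla\Phi(v)^Tp+\frac52\|p\|^2-\frac2{5\ell}\sum_i\frac{p_i^2}{v_i}+3\sum_i\frac{r_i^2}{v_i}. \tag{11}$$
*If $v_{\min}<2\sigma$, then*
$$\Phi(v_+)-\Phi(v)\le\nabla\Phi(v)^Tp+\frac{\sigma}{v_{\min}^2}\big(5\|p\|^2+6\|r\|^2\big). \tag{12}$$

**Proof:** Both factors $v+p\pm r$ in (3) are at least $v/2$. So $x_+,s_+>0$ and $v_+\ge v/2$. By (10),
$$0\le v+p-v_+=\frac{r^2}{v+p+v_+}\le\frac{r^2}v .$$
Since $U$ is nondecreasing, it follows that
$$\Phi(v_+)\le\Phi(v+p)+\sum_i\bar\lambda_i\frac{r_i^2}{v_i},\qquad\text{where }\ \bar\lambda_i=\max_{t\ge v_i/2}\lambda(t).$$
We estimate $\Phi(v+p)$ by (9) and by Taylor's formula with integral remainder. The latter applies because $\phi'$ is continuous and piecewise continuously differentiable. The segment from $v_i$ to $v_i+p_i$ lies in $[\frac34v_i,\frac54v_i]$.

If $v_{\min}\ge2\sigma$, Lemma 4.1 gives $\bar\lambda_i\le3$, and $\phi''\le3-\frac4{5\ell v_i}$ on this segment. This yields (11).

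If $v_{\min}<2\sigma$, then $\sigma/v_{\min}^2>1/(4\sigma)>1$. For $t\ge v_{\min}/2$, Lemma 4.1 gives
$$\lambda(t)\le\max\Big\{3,\frac{4\sigma}{v_{\min}}\Big\}\le\frac{6\sigma}{v_{\min}},\qquad \phi''(t)\le\max\Big\{3,\frac{8\sigma}{v_{\min}^2}\Big\}=\frac{8\sigma}{v_{\min}^2}.$$
This yields (12). □

### 4.3 Bounds on the slope

Define
$$S=-\nabla\Phi(v)^Tu,\qquad B=1+\sum_i\frac{u_i^2}{v_i},\qquad E=\sum_i\frac{z_i^2}{v_i}.$$
The vector $\lambda(v)$ is supported where $v_i<1$, while $\nabla G$ and $\nabla Q$ are nonnegative and supported where $v_i>1$. Hence
$$S\,\|g\|\ge\lambda(v)^Tg^{\rm lo}+\sqrt\sigma\,\nabla G(v)^Tg^{\rm hi}, \tag{13}$$
and every summand on the right is nonnegative.

**Lemma 4.3** *If $\Psi(v)>\tau$ and $v_{\min}\ge2\sigma$, then $S\ge\frac\gamma4\sqrt{\sigma B}$.*

**Proof:** Let $L=\max\{\Gamma,\|g\|\}$. If $v_i\le\frac12$, then $\lambda(v_i)\ge\frac12\ge g_i/(2L)$. If $\frac12<v_i<1$, then $\lambda(v_i)\ge1-v_i\ge g_i/\Gamma$ by Lemma 2.1(2). Thus $\lambda(v)^Tg^{\rm lo}\ge\|g^{\rm lo}\|^2/(2L)$.

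By (G3) and $\Gamma\ge M$, we also have $\nabla G(v)^Tg^{\rm hi}\ge\|g^{\rm hi}\|^2/(2L)$. Now (13), Lemma 2.1(3) and (4) give
$$S\ge\frac{\sqrt\sigma\,\|g\|}{2L}\ge\frac{\gamma\sqrt\sigma}2 .$$

Next let $J=\{i:v_i\le\frac12\}$. By (13), $S\ge\frac12\sum_{i\in J}u_i$. These entries of $u$ are positive, so $\sum_{i\in J}u_i^2\le4S^2$. We use $v_i\ge2\sigma$ on $J$ and $v_i>\frac12$ outside $J$ to obtain $B\le3+2S^2/\sigma$. Hence
$$\sigma B\le3\sigma+2S^2\le14S^2/\gamma^2,$$
which implies the claim. □

**Lemma 4.4** *If $\|w(v)\|\le4R$ and $v_{\min}<2\sigma$, then $S\ge\dfrac{2\sigma}{5v_{\min}}$.*

**Proof:** Let $g_{\max}=|\psi'(v_{\min})|$. Since $v_{\min}<\rho(\Lambda)$, condition (7) gives
$$\|g^{\rm lo}\|\ge g_{\max}\ge2\Lambda\ge2\|g^{\rm hi}\|.$$
Hence $\|g^{\rm lo}\|^2\ge\frac45\|g\|^2$. We claim that
$$\lambda(v_i)\ge\frac{\sigma g_i}{2v_{\min}g_{\max}}\qquad\text{whenever }v_i<1. \tag{14}$$

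If $v_i\le\frac12$, then $\lambda(v_i)\ge\sigma/(2v_i)$ by Lemma 4.1(1), and $v_ig_i\le v_{\min}g_{\max}$ by (A1). This proves (14) for such $i$.

If $\frac12<v_i<1$, then $\lambda(v_i)\ge g_i/\Gamma$ as before. Since $v_{\min}<\frac12$, condition (A1) gives $\Gamma/4=\frac12|\psi'(\frac12)|\le v_{\min}g_{\max}$. As $\sigma<\frac14$, inequality (14) holds again.

By (13), (14) and $g_{\max}\le\|g\|$,
$$S\ge\frac\sigma{2v_{\min}}\cdot\frac{\|g^{\rm lo}\|^2}{g_{\max}\|g\|}\ge\frac{2\sigma}{5v_{\min}}.\qquad\square$$

### 4.4 The default step

The *default step* is defined by three cases.

- **(S1)** If $v_{\min}<2\sigma$, take the parallel step with $h=v_{\min}/55$.
- **(S2)** If $v_{\min}\ge2\sigma$ and $E\ge15\ell B$, take the opposite step with $|h|=\sqrt{\sigma/(8E)}$. Choose the sign of $h$ so that $h\,\nabla\Phi(v)^Tz\le0$.
- **(S3)** If $v_{\min}\ge2\sigma$ and $E<15\ell B$, take the parallel step with $h=\dfrac{\gamma}{384\,\ell}\sqrt{\dfrac\sigma B}$.

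No linear system other than (1) is needed to compute it.

**Theorem 4.5** *If $\Psi(v)>\tau$ and $\|w(v)\|\le4R$, then the default step keeps $x$ and $s$ positive, and*
$$\Phi(v_+)\le\Phi(v)-\kappa,\qquad\text{where }\ \kappa=\frac{\gamma^2\sigma}{3072\,\ell}.$$

**Proof:** In case (S1) we have $\|p\|=\|r\|=v_{\min}/55$, so Lemma 4.2 applies. By (12) and Lemma 4.4,
$$\Phi(v_+)-\Phi(v)\le-\frac{2\sigma}{275}+\frac{11\sigma}{55^2}=-\frac\sigma{275}.$$

In cases (S2) and (S3) we have $h^2\max\{B,E\}\le\sigma/8$. This is immediate for (S2). For (S3) it follows from $15\ell Bh^2\le15\sigma/384^2$. Consequently both $h^2u_i^2$ and $h^2z_i^2$ are at most $\sigma v_i/8\le v_i^2/16$, and (11) applies.

In case (S2), $(p,r)=(hz,hu)$ and the linear term in (11) is nonpositive. Since $3B\le E/(5\ell)$,
$$\Phi(v_+)-\Phi(v)\le h^2\Big(\frac52-\frac{2E}{5\ell}+3(B-1)\Big)\le-\frac{h^2E}{5\ell}=-\frac\sigma{40\,\ell}.$$

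In case (S3), $(p,r)=(hu,hz)$. We have $\frac52+3E\le48\ell B$, so Lemma 4.3 gives
$$\Phi(v_+)-\Phi(v)\le-\frac{h\gamma}4\sqrt{\sigma B}+48\ell Bh^2=-\frac{\gamma^2\sigma}{1536\,\ell}+\frac{\gamma^2\sigma}{3072\,\ell}=-\kappa .$$
In all three cases the decrease is at least $\kappa$. □

## 5 Iteration bounds

**Theorem 5.1** *Let $\psi$ be admissible, and let $0<\theta<1$, $\tau>0$ and $0<\varepsilon\le1$. Let $G$ be a gauge with radius $R$, let $\Lambda$ satisfy (7), and let $\gamma$ be given by (4). Suppose that each inner iteration in Figure 1 takes the default step, or any other step that keeps $x,s>0$ and gives a value of $\Phi$ at least as small. Then the algorithm stops after at most*
$$\frac{6144\,R}{\gamma^2\sqrt{\rho(\Lambda)}}\,\log\frac4{\rho(\Lambda)}\,\Big(1+\frac1\theta\log\frac n\varepsilon\Big) \tag{15}$$
*inner iterations in total. Its output is strictly feasible and satisfies $x^Ts\le(1+R/\sqrt n)^2\varepsilon$.*

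**Proof:** Every outer iteration starts with $\Psi(v)\le\tau$. By (5), $Q(\beta v)=0$ and $G(\beta v)\le R$. Since $\phi$ is nonincreasing,
$$\Phi(\beta v)\le\sum_i\phi(v_i)+\sqrt\sigma R. \tag{16}$$
Thus an update of $\mu$ raises $\Phi$ by at most $\sqrt\sigma R$. By Lemma 4.1(3) and $R\ge\max\{1,\sqrt{\tau/M}\}$, inequality (16) also gives
$$\Phi(\beta v)\le3\tau/M+R\le4R^2 .$$

Whenever $\Phi(v)\le4R^2$, we have $Q(v)\le4R^2$ and hence $\|w(v)\|\le(1+\sqrt8)R<4R$. By induction, Theorem 4.5 applies to every inner iteration, and each of them lowers $\Phi$ by at least $\kappa$.

Initially $\Phi(e)=0$, and $\Phi$ is never negative. Therefore $N$ outer iterations contain at most
$$\frac{N\sqrt\sigma R}\kappa=\frac{3072\,R\,\ell}{\gamma^2\sqrt\sigma}\,N$$
inner iterations. An $N$-th outer iteration is started only if $n(1-\theta)^{N-1}\ge\varepsilon$, so $N\le1+\frac1\theta\log\frac n\varepsilon$. Substituting $\sigma=\rho(\Lambda)/4$ gives (15).

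At termination, $n\mu<\varepsilon$ and $\Psi(v)\le\tau$. By (5), $\|v\|\le\sqrt n+\|w(\beta v)\|\le\sqrt n+R$. The last claim follows from $x^Ts=\mu\|v\|^2$. □

**Corollary 5.2** *Fix an admissible kernel function $\psi$ and $\theta\in(0,1)$. Let $1\le\tau=O(\sqrt n)$, or let $\psi''\ge1$ and $1\le\tau=O(n)$. With $\rho_n=\rho(\sqrt n)$, the algorithm with default steps reaches a duality gap $O(\varepsilon)$ in*
$$O\Big(\sqrt{\frac n{\rho_n}}\,\log\frac4{\rho_n}\,\log\frac n\varepsilon\Big) \tag{17}$$
*inner iterations. For every such $\psi$ this is $O(n^{3/4}\log n\,\log\frac n\varepsilon)$. The constants depend only on $\psi$, on $\theta$ and on the constant in the bound for $\tau$.*

**Proof:** Lemma 3.3, or Lemma 3.2 in the second case, provides a gauge with $R=O(\sqrt n)$. Take $\Lambda=4MR$. Lemma 2.1(1) gives $\rho(\Lambda)=\Omega(\rho_n)$ and $\rho_n\ge\rho(1)/\sqrt n$. Since $\tau\ge1$, the number $\gamma$ is bounded below by a constant that depends only on $\psi$. Now apply Theorem 5.1. □

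**Remark 5.3** For every fixed eligible kernel function and fixed $\theta$, the bound (17) is asymptotically smaller than the bound of [2, Section 5]. Per outer iteration, that bound is $\Psi_0^{\gamma'}/(\kappa'\gamma')$. Here $\Psi_0=n\psi(\beta\varrho(\tau/n))\ge n\psi(\beta)$, and the constants $\kappa'>0$ and $\gamma'\in(0,1]$ must satisfy
$$\kappa'\Psi_0^{1-\gamma'}\le\frac{a^2}{4\psi''(\rho(a))},\qquad a=\psi'(\varrho(\Psi_0)).$$
Condition (A1) gives $\psi''(\rho(a))\ge2a/\rho(a)$, and Lemma 2.1(3) gives $a\le a_0:=\sqrt{2M\Psi_0}$. Using Lemma 2.1(1) and $a_0=\Omega(\sqrt n)$, we find
$$\frac{\Psi_0^{\gamma'}}{\kappa'\gamma'}\ge\frac{8\Psi_0}{a\rho(a)}\ge\frac{8\Psi_0}{a_0\rho(a_0)}=\frac{4a_0}{M\rho(a_0)}=\Omega\Big(\frac{\sqrt n}{\rho_n}\Big).$$
So the ratio of (17) to the earlier bound is $O(\sqrt{\rho_n}\log(4/\rho_n))$, which tends to zero.

## 6 Application to the seven kernel functions

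### 6.1 Example: the logarithmic barrier

For $\psi_1$, the last equation in (1) reads
$$s\Delta x+x\Delta s=\mu e-xs,$$
so the search direction is the classical Newton direction. Take $\theta=\frac12$, $\tau=n$ and $n\ge5$.

Since $\psi_1''\ge1$ and $\psi_1'(t)\le t$, Lemma 3.2 allows $R=\frac72\sqrt n$, and then $\Lambda=15\sqrt n$ satisfies (7). We have $\Gamma=3$, and (6) gives $\psi'(\varrho(\tau))\ge\sqrt{2n}>3$. Hence $\gamma=1$. By Table 1, $1/\rho(\Lambda)\le31\sqrt n$. Theorem 5.1 therefore bounds the number of Newton systems by
$$O\Big(n^{3/4}\log n\,\log\frac n\varepsilon\Big).$$

### 6.2 Complexity results

Inserting the last column of Table 1 into (17) gives Table 2. The parameters $\theta$ and $q$ are fixed. The new bounds hold for $1\le\tau=O(n)$ when $i\le6$, and for $1\le\tau=O(\sqrt n)$ when $i=7$.

| $i$ | bound of [2] | new bound |
|---|---|---|
| 1 | $n$ | $n^{3/4}\log n$ |
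| 2 | $n^{2/3}$ | $n^{7/12}\log n$ |
| 3, 4 | $n^{\frac12+\frac1{2q}}$ | $n^{\frac12+\frac1{4q}}\log n$ |
| 5, 6 | $\sqrt n\,\log^2n$ | $\sqrt{n\log n}\,\log\log n$ |
| 7 | $n$ | $n^{\frac12+\frac1{4q}}\log n$ |

*Table 2: Order of the factor in front of $\log\frac n\varepsilon$ for large-update methods.*

The constant in (15) is absolute, so Theorem 5.1 also covers kernel functions that depend on $n$. The best bound in [2] is $O(\sqrt n\log n\log\frac n\varepsilon)$, obtained for $\psi_3$ and $\psi_4$ with $q=\frac12\log n$. Take this value of $q$, with $n\ge8$, $\tau=n$ and fixed $\theta$.

Both functions satisfy $\psi'(t)\le t$ for $t\ge1$. So Lemma 3.2 and (7) allow $R=O(\sqrt n)$ and $\Lambda=O(\sqrt n)$, with constants that do not depend on $q$. We have $\Gamma\le2^{q+1}\le2\sqrt n$, so (6) gives $\gamma\ge1/\sqrt2$. Finally, $1/\rho(\Lambda)\le(1+2q\Lambda)^{1/q}=O(1)$. Hence (15) becomes $O(\sqrt n\log\frac n\varepsilon)$, which is the order reached in [1] by a different method.

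The small-update bound is retained for fixed $\psi$ with $\psi''\ge1$. If $1\le\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$ with $\theta\le\frac12$, the first radius in Lemma 3.2 is $O(1)$. Then (15) is again $O(\sqrt n\log\frac n\varepsilon)$.

## 7 Concluding Remarks

With signed primal and dual step sizes, the factor that separates the large-update bound of a fixed kernel function from the small-update bound falls to at most its square root, up to a logarithm. No additional linear system is solved. In exchange, case (S2) moves one of the two iterates against its search direction, and $\Psi$ need not decrease in every inner iteration.

We do not know whether the exponent $3/4$ is best possible for the Newton direction with signed steps. Our proof gives no such bound when both step sizes must be nonnegative. It also uses the coordinatewise identity (10), so an extension to semidefinite optimization needs a further argument. The constants have not been optimized, and we make no claim about practical performance.

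## Appendix

### A A technical lemma

The following result was used in Lemma 3.3. Its proof relies on the greedy argument of Edmonds [4].

**Lemma A.1** *Let $f$ be continuously differentiable on $[0,\infty)$, with $f(0)=0$ and $0\le f'\le M$. Let $w\ge0$, and let $\xi$ be the projection of $w$ onto $\mathcal C$. Then*
$$\xi^Tf(w)\ge\frac{\|f(w)\|^2}{2\max\{M,\|f(w)\|\}}.$$

**Proof:** The vector $\min\{\xi,w\}$ lies in $\mathcal C$ and is at least as close to $w$ as $\xi$ is. Hence $\eta:=w-\xi\ge0$. By the optimality condition for the projection, $\xi$ maximizes $\eta^T\xi'$ over $\xi'\in\mathcal C$.

For $t\ge0$ let $I_t=\{i:\eta_i>t\}$, with indicator vector $e_t$. Every $\xi'\in\mathcal C$ satisfies
$$\eta^T\xi'=\int_0^\infty e_t^T\xi'\,dt\le\int_0^\infty\sqrt{|I_t|}\,dt .$$
Equality holds for the point of $\mathcal C$ whose entries are $\sqrt j-\sqrt{j-1}$, $j=1,\dots,n$, assigned in order of decreasing $\eta_i$. So equality holds for $\xi$ as well, and $e_t^T\xi=\sqrt{|I_t|}=\|e_t\|$ for almost all $t$. Since $f(\eta)=\int_0^\infty f'(t)e_t\,dt$, the triangle inequality gives
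$$\xi^Tf(\eta)=\int_0^\infty f'(t)\|e_t\|\,dt\ge\|f(\eta)\|.$$

Put $\zeta=f(w)-f(\eta)$, $k=\|\zeta\|$ and $W=\|f(w)\|$. Then $0\le\zeta\le M\xi$ and $k\le W$. Therefore
$$\xi^Tf(w)\ge\|f(\eta)\|+\frac{k^2}M\ge W-k+\frac{k^2}M .$$
If $W\ge M/2$, the right-hand side is at least $W-M/4\ge W/2$. If $W<M/2$, it is decreasing in $k$ on $[0,W]$, and hence at least $W^2/M$. Either bound implies the claim. □
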